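# Exact Tail Asymptotics for General Functions of Independent Random Variables with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail bounds for general functions of independent random variables are modeled on those for sums, but lose constants in the exponent. This paper asks whether any loss is necessary. We compare the largest tail of a Lipschitz function on a product of metric spaces with the largest tail of a Lipschitz sum, at the same deviation $t\gg\sqrt n$. For bounded variables the ratio tends to one up to $t=n/\mathrm{polylog}(n)$, and we identify the common asymptotic value, including its prefactor. For regularly varying tails of index greater than two, the ratio tends to one at every deviation. For weak-exponential tails $e^{-y^\alpha}$ there is a transition. The ratio tends to one if $\alpha<2/3$. If $2/3<\alpha<1$, it is asymptotically at most two, and the value two is attained. The proofs rest on a rigidity property of Lipschitz functions that nearly attain the Chernoff bound.

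**Keywords:** Concentration inequality, heavy tails, precise large deviations

## 1. Introduction

Many statistics in machine learning are nonlinear functions of independent observations $X=(X_1,\dots,X_n)$ that satisfy

$$|f(x)-f(y)|\le \sum_{k=1}^n d_k(x_k,y_k) \tag{1}$$

for some metrics $d_k$. When the metrics are bounded, the bounded difference inequality (McDiarmid, 1998) controls their tails. Kontorovich (2014) and Maurer and Pontil (2021) allow sub-Gaussian and sub-exponential distances. Li and Liu (2024) reach heavy tails by comparing the moments of $f$ with those of a sum. These results express the principle that a general function is no worse than a sum. They establish it only up to factors in the exponent, so the resulting probabilities can be too large by an unbounded factor.

For sums, the tail itself is known. Cramér (1938) and Feller (1943) determine it up to a factor $1+o(1)$ for bounded summands. A. V. Nagaev (1969) and S. V. Nagaev (1979) treat heavy tails, where a collective deviation competes with one large summand; see also Denisov et al. (2008).

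For general functions, much less is known. Alon et al. (1998) determine the *logarithm* of the worst tail on powers of a finite metric space, and Yu (2022) obtains the exponents on Polish spaces. Alon et al. also ask whether sums are exactly extremal for the corresponding isoperimetric problem, and Yancey (2017) gives a counterexample. Talagrand (1995) recovers the factor missing from Chernoff bounds for sums. Bentkus (2007) and Pinelis (2006) obtain such factors for Lipschitz functions, with a constant loss and with a Bernoulli or Gaussian majorant in place of the true exponent. At the scale $\sqrt n$, Nakajima (2019) proves a Gaussian limit bound for product graphs. None of these works determines the worst tail at large deviations up to a factor $1+o(1)$.

This paper compares general functions with sums at that precision, and it makes three contributions. First, we prove a nonasymptotic inequality that bounds the tail of any Lipschitz function by the tail of one sum, with leading constant close to one. Second, we deduce versions of the theorems of Cramér and Nagaev for the worst Lipschitz function. Third, we show that the principle above has a limit: for weak-exponential tails with $2/3<\alpha<1$, a nonlinear function can be twice as likely to deviate as every sum, and asymptotically no more.

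Section 2 develops the framework. Section 3 states the results for concrete variables, and Section 4 gives a consequence for learning theory. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2. A General Framework

### 2.1 Notations

The variables $X_k$ are independent and take values in separable metric spaces $(\mathcal X_k,d_k)$. We write $\mathcal F_j=\sigma(X_1,\dots,X_j)$, and define conditional expectations pointwise by integrating out the other coordinates. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $\bar\Phi=1-\Phi$, and $\varphi_\tau$ is the centered normal density of variance $\tau$.

**Definition 1** *A function is Lipschitz if it satisfies (1). Let $\mathcal L_k$ be the set of 1-Lipschitz functions $\psi$ on $\mathcal X_k$ with $\mathbb E\psi(X_k)=0$. A sum is a variable $S=\sum_k\psi_k(X_k)$ with $\psi_k\in\mathcal L_k$. Put*

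$$\beta(t)=\sup_{f\ \mathrm{Lipschitz}}\mathbb P(f-\mathbb Ef\ge t),\qquad \beta^{\rm sum}(t)=\sup_{S\ \mathrm{a\ sum}}\mathbb P(S\ge t),$$

*and $s_k^2=\sup_{\psi\in\mathcal L_k}\mathbb E\psi^2$, $\sigma^2=\sum_k s_k^2$.*

For the rest of Section 2, every $\mathcal X_k$ has diameter at most one, and the constants $C$, $c$ and those in $O(\cdot)$ are absolute. Define

$$\ell_\lambda(\psi)=\log\mathbb Ee^{\lambda\psi},\qquad \kappa_\lambda(\psi)=\partial_\lambda\ell_\lambda(\psi)-\frac{2\ell_\lambda(\psi)}{\lambda}=\lambda^2\,\partial_\lambda\frac{\ell_\lambda(\psi)}{\lambda^2}.$$

Both extend additively to sums. Following Alon et al. (1998), put

$$L_k(\lambda)=\sup_{\psi\in\mathcal L_k}\ell_\lambda(\psi),\qquad L=\sum_kL_k,\qquad L^*(t)=\sup_{\lambda\ge0}\,(\lambda t-L(\lambda)).$$

We call $L_k(\lambda)-\ell_\lambda(\psi)$ the *deficit* of $\psi$ at $\lambda$, and likewise for sums. Integrating one coordinate at a time gives, for Lipschitz $f$,

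$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{L(\lambda)},\qquad \beta(t)\le e^{-L^*(t)}. \tag{2}$$

For $0<\lambda\le1$, the tilted density $e^{\lambda\psi-\ell_\lambda(\psi)}$ lies in $[e^{-\lambda},e^\lambda]$. Taylor expansion gives

$$\partial_\lambda^2\ell_\lambda(\psi)=(1+O(\lambda))\mathbb E\psi^2,\quad \kappa_\lambda(\psi)=\tfrac{\lambda^2}{6}\mathbb E\psi^3+O(\lambda^3\mathbb E\psi^2),\quad \partial_\lambda\kappa_\lambda(\psi)=O(\lambda\mathbb E\psi^2). \tag{3}$$

In particular, $L(\lambda)/\lambda^2$ is $O(\sigma^2)$-Lipschitz, so

$$L(\lambda)=(1+O(\lambda))\lambda^2\sigma^2/2,\qquad L'(\lambda\pm)=(1+O(\lambda))\lambda\sigma^2. \tag{4}$$

Finally, let $S_f=\sum_k(\mathbb E[f|X_k]-\mathbb Ef)$ be the Hájek projection of $f$, and put

$$t_f(\lambda)=2L(\lambda)/\lambda+\kappa_\lambda(S_f).$$

By (3) and (4), $t_f$ is locally Lipschitz with slope $(1+O(\lambda))\sigma^2$.

### 2.2 Main Results

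We need three lemmas. The first is classical. It follows by tilting $S$ to have mean $t$ and applying the Berry–Esseen theorem.

**Lemma 2 (Cramér, 1938; Feller, 1943)** *If $S$ is a sum of variance $v^2$ and $v\le t\le cv^2$, then*

$$\mathbb P(S\ge t)=\Big(1+O\Big(\frac t{v^2}+\frac{v^2}{t^2}\Big)\Big)\frac{v}{\sqrt{2\pi}\,t}\exp\Big(\inf_{\lambda\ge 0}(\ell_\lambda(S)-\lambda t)\Big).$$

The second covers a short Gaussian range. Its proof adapts the isoperimetric argument of Bobkov (1997), in a martingale form as in Barthe and Maurey (2000).

**Lemma 3** *If $\sigma\ge3$, $x\ge1$ and $\epsilon:=x^{-1}+x(x^2+\log\sigma)/\sqrt\sigma\le c$, then $\beta(x\sigma)\le(1+C\epsilon)\varphi(x)/x$.*

**Proof** Let $w=\sqrt\sigma$ and let $V$ be an independent standard logistic variable. Fix a real point, and let $p_j$ and $\rho_j$ be the distribution function and density of $f+wV$ at that point, given $\mathcal F_j$. Both are martingales. The logarithm of the logistic density is 1-Lipschitz, so $p_j$ is an $e^{1/w}\rho_{j-1}$-Lipschitz function of $X_j$.

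Let $I=\varphi\circ\Phi^{-1}$, and let $H$ and $\mathrm{kl}$ be the binary entropy and relative entropy. We have $I''=-1/I$, and concavity gives $I(p)/I(r)\le1+|p-r|/(r(1-r))$. Taylor's formula with integral remainder therefore yields

$$2I(p)\big[I(p)+I'(p)(q-p)-I(q)\big]\le(q-p)^2+2|q-p|\,\mathrm{kl}(q,p).$$

Combine this with $I(p_j)^2/\rho_j\ge2\theta I(p_j)-\theta^2\rho_j$, where $\theta=I(p_{j-1})/\rho_{j-1}$. We obtain

$$\frac{I(p_{j-1})^2}{\rho_{j-1}}\le\mathbb E\Big[\frac{I(p_j)^2}{\rho_j}+2e\,\mathrm{kl}(p_j,p_{j-1})\Big|\mathcal F_{j-1}\Big]+e^{2/w}s_j^2\rho_{j-1}.$$

The expected relative entropies add up to $H(p_0)-\mathbb EH(p_n)$. Also $\rho_n=p_n(1-p_n)/w$ and $I(p)^2\le Cp(1-p)H(p)$. Hence

$$I(p_0)^2/\rho_0\le e^{2/w}\sigma^2\rho_0+CwH(p_0).$$

Let $Q(z)$ be the $\Phi(z)$-quantile of $f+wV$. At the point $Q(z)$ we have $Q'(z)=I(p_0)/\rho_0$ and $H(p_0)\le C(1+|z|)I(p_0)$. It follows that $Q'(z)\le\sigma+Cw(1+|z|)$. Thus, for $z\ge1$,

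$$Q(z)-\mathbb Ef\le\int_{-\infty}^zQ'(u)\Phi(u)\,du\le\sigma(z+\varphi(z))+Cwz^2.$$

For $z=x-C'\epsilon/x$ with $C'$ large, the right side is at most $x\sigma-w\log\sigma$. Since $\mathbb P(V\ge-\log\sigma)=(1+1/\sigma)^{-1}$, we get $\mathbb P(f-\mathbb Ef\ge x\sigma)\le(1+1/\sigma)\bar\Phi(z)$, which gives the claim. ■

Now fix a Lipschitz $f$ and parameters with

$$K\ge\max(C_0,\log\sigma),\qquad K^4/\sigma\le\lambda\le K^{-22}, \tag{5}$$

where $C_0$ is a large absolute constant. We suppress $\lambda$ from $\ell$, $\kappa$ and $L_k$. Let $\tau_j=\sum_{k>j}s_k^2$, and let $m$ be the last index with $\lambda\sqrt{\tau_m}\ge K^4$. For $k>j$, put

$$\psi_{k,j}(x)=\mathbb E[f|\mathcal F_j,X_k=x]-\mathbb E[f|\mathcal F_j],$$

which belongs to $\mathcal L_k$. Write $\psi_j=\psi_{j,j-1}$, so that $\psi_j(X_j)$ is the $j$-th martingale increment of $f$. Define

$$\delta_j=L_j-\ell(\psi_j),\qquad \chi_j=\sum_{k>j}\big(\kappa(\psi_{k,j})-\kappa(\psi_{k,j-1})\big).$$

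The deficit $\delta_j$ is $\mathcal F_{j-1}$-measurable, and $0\le\delta_j\le C\lambda^2s_j^2$. Let $\mathbb Q$ be the measure under which $X_j$, given $\mathcal F_{j-1}$, has density $e^{\lambda\psi_j-\ell(\psi_j)}$ with respect to its original law. Write $\mathbb Q_j$ for its conditional expectation given $\mathcal F_{j-1}$.

The third lemma is the rigidity property. A coordinate can change the behavior of later coordinates only by paying a deficit.

**Lemma 4** *For $1\le j\le m$,*

$$|\chi_j|\le C\lambda^2\sqrt{\tau_j},\qquad \mathbb Q_j\chi_j^2\le C\lambda^2\tau_j\delta_j,\qquad |\mathbb Q_j\chi_j|\le CK\lambda\sqrt{\tau_j}\,\delta_j+\lambda s_j^2/\sigma.$$

**Proof** Fix the first $j-1$ coordinates. Write $x$ for the $j$-th coordinate, $y$ for the later ones, and $\mathbb E_x,\mathbb E_y$ for integration under their original laws. Decompose

$$f(x,y)-\mathbb E_xf(x,y)=\psi_j(x)+v(x,y).$$

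Then $\mathbb E_xv=\mathbb E_yv=0$, $|v|\le2$, and $\psi_j+v(\cdot,y)\in\mathcal L_j$ for **every** $y$. Put $\bar v(y)=\mathbb E_x[v\,e^{\lambda\psi_j-\ell(\psi_j)}]$. Expanding $\ell$ along the segment from $\psi_j$ to $\psi_j+v(\cdot,y)$ gives

$$\lambda\bar v(y)+c\lambda^2\mathbb E_xv^2\le\delta_j .$$

Since $\mathbb E_y\bar v=0$, this proves the first two bounds below. The third follows from Cauchy–Schwarz.

$$\mathbb E_x\mathbb E_yv^2\le C\delta_j/\lambda^2,\qquad \mathbb E_y|\bar v|\le2\delta_j/\lambda,\qquad |\bar v|\le C\lambda s_j^2. \tag{6}$$

The second differential of $\kappa$ at $\psi$, in centered directions $u,u'$, is $\lambda^2$ times the joint cumulant of $(\psi,u,u')$ under the tilted law. On $\mathcal L_k$ it is therefore at most $C\lambda^2\min(\|u\|_2\|u'\|_2,\|u\|_\infty\|u'\|_1)$ in absolute value. The first differential vanishes at zero. So the centered gradient $q_k$ of $\kappa$ at $\psi_{k,j-1}$ satisfies $\|q_k\|_\infty\le C\lambda^2$ and $\|q_k\|_2\le C\lambda^2s_k$.

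Put $\Gamma(y)=\sum_{k>j}q_k(y_k)$, so that $\|\Gamma\|_2\le C\lambda^2\sqrt{\tau_j}$. We have $\psi_{k,j}-\psi_{k,j-1}=\mathbb E_y[v|y_k]$. Taylor's formula and Bessel's inequality give

$$\chi_j=\mathbb E_y[v\Gamma]+O(\lambda^2\mathbb E_yv^2).$$

The first two claims follow from Cauchy–Schwarz and (6). Moreover, $\mathbb Q_j\chi_j=\mathbb E_y[\bar v\Gamma]+O(\delta_j)$. By Bernstein's inequality, $|\Gamma|\le CK\lambda^2\sqrt{\tau_j}$ outside an event of probability $2e^{-K^2}$. Splitting according to this event and using (6),

$$|\mathbb E_y[\bar v\Gamma]|\le CK\lambda\sqrt{\tau_j}\,\delta_j+C\lambda^3s_j^2\sqrt{\tau_j}\,e^{-K^2/2}.$$

The last claim now follows from (5). ■

We can now state the framework.

**Theorem 5** *Assume (5) and let $f$ be Lipschitz. For all real $t$,*

$$\mathbb P(f-\mathbb Ef\ge t)\le e^{L(\lambda)-\lambda t}\Big[\frac{1+C/K}{\lambda\sigma}\,\varphi\Big(\frac{t-t_f(\lambda)}\sigma\Big)+e^{-K^2/5}\Big]. \tag{7}$$

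*There is also a sum $S$, not depending on $t$, such that*

$$\mathbb P(f-\mathbb Ef\ge t)\le(1+C/K)\,\mathbb P(S\ge t)+e^{-K^2/5}e^{L(\lambda)-\lambda t}. \tag{8}$$

*Unless (8) holds with its first term deleted, $S$ can be chosen with*

$$\mathbb ES^2=(1+O(1/K))\sigma^2,\qquad|\kappa_\lambda(S)-\kappa_\lambda(S_f)|\le C\lambda\sigma K^4. \tag{9}$$

**Proof** Put $M_j=\mathbb E[f|\mathcal F_j]-\mathbb Ef$ and $\Delta=\sum_{j\le m}\delta_j$. Define

$$G_j=t-M_j-\sum_{k>j}\Big(\frac{2L_k}\lambda+\kappa(\psi_{k,j})\Big),\qquad U_j=\varphi_{\tau_j}(G_j)+e^{-K^2/4}.$$

Note that $G_0=t-t_f(\lambda)$.

*Step 1: the coordinates after $m$.* Let $z=\lambda\sqrt{\tau_m}\in[K^4,2K^4]$, and write $t-M_m=(z+y)\sqrt{\tau_m}$. By (3) and (4),

$$\sum_{k>m}L_k=z^2/2+O(\lambda z^2),\qquad G_m/\sqrt{\tau_m}=y+O(\lambda z).$$

Consider

$$T=\exp\Big(\lambda(t-M_m)-\sum_{k>m}L_k\Big)\mathbb P(M_n\ge t|\mathcal F_m).$$

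If $|y|\le K$, apply Lemma 3 to the remaining coordinates with $x=z+y$. Here $\epsilon=O(z^{-1}+\lambda^{1/2}z^{5/2})=O(1/K)$, so $T\le(1+C/K)\varphi(y)/z$. If $|y|>K$, apply (2) with parameter $(z+K\operatorname{sign}y)/\sqrt{\tau_m}$ to get $T\le Ce^{-K^2/2}$. In both cases $T\le(1+C/K)U_m/\lambda$. Changing measure on $\mathcal F_m$ gives

$$\mathbb P(M_n\ge t)\le\frac{1+C/K}\lambda\,e^{L-\lambda t}\,\mathbb E_{\mathbb Q}[e^{-\Delta}U_m]. \tag{10}$$

*Step 2: the coordinates up to $m$.* Fix $j\le m$ and drop the index from $\tau_j,s_j,\delta_j$. Since $\mathbb Q_j\psi_j=2\ell(\psi_j)/\lambda+\kappa(\psi_j)$, the increment $D=G_j-G_{j-1}$ equals

$$D=-\zeta+2\delta/\lambda-\chi_j,\qquad \zeta=\psi_j(X_j)-\mathbb Q_j\psi_j.$$

By (3), $\mathbb Q_j\zeta^2=s^2+O(\lambda s^2+\delta/\lambda^2)$. By Lemma 4, $|\mathbb Q_j\zeta\chi_j|\le Cs\lambda\sqrt{\tau\delta}\le C\lambda(s^2+\tau\delta)$. Using Lemma 4 again and $\lambda\sqrt\tau\ge K^4$, we find $|D|\le C\lambda\sqrt\tau$ and

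$$\frac{|\mathbb Q_jD|}{\sqrt\tau}\le C\Big(\frac{\lambda s^2}\tau+\frac\delta{K^4}\Big),\quad \frac{|\mathbb Q_jD^2-s^2|}\tau\le C\Big(\frac{\lambda s^2}\tau+\frac\delta{K^8}\Big),\quad \frac{\mathbb Q_j|D|^3}{\tau^{3/2}}\le C\lambda\Big(\frac{s^2}\tau+\delta\Big).$$

For $i\le4$, $\tau'\in[\tau,\tau+s^2]$ and $|G-G_{j-1}|\le C\lambda\sqrt\tau$, we have

$$|\varphi^{(i)}_{\tau'}(G)|\le CK^i\tau^{-i/2}U_{j-1}.$$

Indeed, the Gaussian term of $U_{j-1}$ gives this when $|G_{j-1}|\le K\sqrt\tau$, and the constant term gives it otherwise.

Expand $\varphi_\tau(G_{j-1}+D)$ to second order in $D$. Expand $\varphi_{\tau+s^2}(G_{j-1})$ to first order in $s^2$, using $\partial_\tau\varphi_\tau=\varphi_\tau''/2$. Comparing the two expansions gives

$$\mathbb Q_jU_j\le U_{j-1}\exp\big(CK^{-3}\delta_j+CK^4\lambda s_j^2/\tau_j\big).$$

As $\sum_{j\le m}s_j^2/\tau_j\le C\log\sigma\le CK$, iteration yields

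$$\mathbb E_{\mathbb Q}\big[e^{-CK^{-3}\Delta}U_m\big]\le(1+C/K)U_0. \tag{11}$$

Together with (10) and $1/\lambda\le e^K$, this proves (7).

*Step 3: choosing the sum.* Let $\theta=1/(\lambda\sigma K^2)$. Lemma 4 gives $\mathbb Q_je^{\pm\theta\chi_j}\le\exp(\delta_j+s_j^2/\sigma^2)$. Hence the event

$$\mathcal E=\Big\{\Delta\le K^2,\ \Big|\sum_{j\le m}\chi_j\Big|\le\lambda\sigma K^4\Big\}$$

satisfies $\mathbb E_{\mathbb Q}[e^{-\Delta};\mathcal E^c]\le Ce^{-K^2}$. If $\mathcal E$ is empty, (10) gives (8) without its first term. Otherwise let $\delta_*=\inf_{\mathcal E}\Delta\le K^2$. By (11),

$$\mathbb E_{\mathbb Q}[e^{-\Delta}U_m]\le(1+C/K)e^{-\delta_*}U_0+Ce^{-K^2}. \tag{12}$$

Freeze $\psi_1,\dots,\psi_m$ at a point of $\mathcal E$ where $\Delta\le\delta_*+1/K$. Complete them to a sum $S$ by functions of total deficit at most $1/K$. Then $\ell(S)=L-\delta_*+O(1/K)$. Telescoping gives

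$$\kappa(S)=\kappa(S_f)+\sum_{j\le m}\chi_j+O(\lambda^2\tau_m),$$

which proves the second part of (9). Consequently $\partial_\lambda\ell_\lambda(S)=t_f(\lambda)+O(\sigma/K^2)$. By (3), the second derivative of $u\mapsto\ell_u(S)$ is $(1+O(K^{-6}))\sigma^2$ on $[0,2\lambda]$, which proves the first part.

For $|t-t_f(\lambda)|\le K\sigma$, Lemma 2 now gives

$$\mathbb P(S\ge t)=\frac{1+O(1/K)}\lambda\,e^{L-\delta_*-\lambda t}\,\varphi_{\sigma^2}(t-t_f(\lambda)).$$

So (8) follows from (10) and (12). For the remaining $t$, it follows from the same two bounds because $U_0\le2e^{-K^2/4}$. ■

**Remark 6** The change of measure is Cramér's method for martingales; see Grama and Haeusler (2000). By itself it does not give (7). A martingale with increments in the sets $\mathcal L_k$ may stop when it reaches $t$. It may also steer toward $t$ by switching between optimizers of $\ell_\lambda$ that have different tilted means. Lemma 3 excludes the first gain for Lipschitz functions, and Lemma 4 excludes the second. The decisive estimate is the $L_1$ bound in (6), which is linear in the deficit. Pairing it with $\Gamma$ follows the idea of the level-one inequality (Talagrand, 1996).

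## 3. Applications to Concrete Random Variables

We treat three classes of variables, in order of increasing tail weight. We write $u\sim v$ if $u/v\to1$. The statements hold along arbitrary sequences of deviations, and hence uniformly in the indicated ranges.

### 3.1 Bounded Random Variables

**Corollary 7** *Suppose all diameters are at most one. The spaces and laws may vary with $k$ and $n$. If $t/\sigma\to\infty$ and $t\le\sigma^2/\log^{23}(e+\sigma)$, then*

$$\beta(t)\sim\beta^{\rm sum}(t)\sim\frac{\sigma}{\sqrt{2\pi}\,t}\,e^{-L^*(t)}.$$

**Remark 8** In this range, the formula of Alon et al. (1998) determines $\log\beta(t)$ to first order. Corollary 7 determines $\beta(t)$ itself, without any uniqueness or smoothness assumption on the optimizers. For identically distributed coordinates it reaches well beyond $t=n^{2/3}$, where the Gaussian approximation ceases in general to be accurate. The condition $t/\sigma\to\infty$ is necessary. Indeed, the central limit theorem shows that at $t=x\sigma$ with $x>0$ fixed, a suitable function $\min(S,z\sigma)$ beats every sum by a constant factor.

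### 3.2 Weak-Exponential Random Variables

From now on the $X_k$ are identically distributed in a fixed separable metric space $(\mathcal X,d)$. Fix $o\in\mathcal X$ and put $R=d(X_1,o)$ and $\bar F(y)=\mathbb P(R>y)$. Here $\sigma=s_1\sqrt n$.

**Theorem 9** *Suppose $\bar F(y)\sim c_0e^{-y^\alpha}$ with $c_0>0$ and $0<\alpha<1$. Put*

$$a=\sigma^{2/(2-\alpha)},\qquad x_\alpha=\min_{v>0}\,(v^{\alpha-1}+v/2),$$

*and let $t/\sqrt n\to\infty$.*

*(i) If $t/a$ stays bounded away from $x_\alpha$, then $\beta(t)\sim\beta^{\rm sum}(t)$.*

*(ii) In all cases, $\beta(t)\le(2+o(1))\beta^{\rm sum}(t)$.*

*(iii) If $\alpha<2/3$, then $\beta(t)\sim\beta^{\rm sum}(t)$ in all cases.*

*(iv) For every $\alpha\in(2/3,1)$, there are a fixed space and law satisfying the hypothesis, and deviations $t\sim x_\alpha a$, for which $\limsup_n\beta(t)/\beta^{\rm sum}(t)=2$.*

**Remark 10** This is the setting of Theorem 41 of Li and Liu (2024), whose bound loses constants and a factor $\log(n+1)$ in the exponent. Theorem 9 shows that the passage from sums to general functions asymptotically costs at most a factor two in the probability. The point $x_\alpha a$ is where a collective deviation gives way to one large observation accompanied by a smaller collective deviation. When $\alpha>2/3$, the two mechanisms can favor different sums that are so close that their maximum serves both.

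### 3.3 Polynomial-Tail Random Variables

**Theorem 11** *Suppose $\bar F$ is regularly varying with index $-p$, where $p>2$. If $t/\sqrt n\to\infty$, then*

$$\beta(t)\sim\beta^{\rm sum}(t)\sim\bar\Phi(t/\sigma)+n\bar F(t).$$

*This value is asymptotically attained by sums with identical summands, which may depend on $n$.*

**Remark 12** For a fixed real random walk, a formula of this form is Theorem 1.9 of S. V. Nagaev (1979). Here it holds for the worst of all Lipschitz functions, with both leading constants equal to one.

## 4. Applications to Statistical Learning Theory

The upper bounds above apply to the norm of a sum of random vectors and to any other statistic satisfying (1). For generalization bounds based on Rademacher complexity, they give the exact worst-case confidence level.

Let $\mathcal G$ be a nonempty countable class of 1-Lipschitz functions on $\mathcal X$. Let $\mathcal R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_k\epsilon_kg(X_k)$, where the $\epsilon_k$ are independent Rademacher variables.

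**Corollary 13** *Under the assumptions of Theorem 11,*

$$\sup_{\mathcal G}\,\mathbb P\Big(\sup_{g\in\mathcal G}\frac1n\sum_k\big(g(X_k)-\mathbb Eg(X_k)\big)\ge2\mathcal R(\mathcal G)+\frac tn\Big)\sim\bar\Phi(t/\sigma)+n\bar F(t).$$

*Classes consisting of a single function are asymptotically extremal.*

## 5. Conclusion

We compared the worst Lipschitz function with the worst sum at the level of tail probabilities. Sums are asymptotically extremal for bounded variables in nearly the whole Cramér range, for regularly varying tails of index greater than two, and for weak-exponential tails with $\alpha<2/3$. For $2/3<\alpha<1$, the optimal comparison constant is two.

We do not determine the constant at $\alpha=2/3$, where it lies in $[1,2]$. The methods also leave open infinite variance and the removal of the logarithmic restriction in Corollary 7.

## Appendix A. Proofs of Section 3

### A.1 Proof of Corollary 7

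**Proof** The assumptions force $\sigma\to\infty$. Let $\lambda$ attain $L^*(t)$, so that $\lambda\sim t/\sigma^2$ by (4). If $\lambda\sigma\ge\log^4\sigma$, the upper bound is (7) with $K=\log\sigma$. Otherwise $L^*(t)=t^2/(2\sigma^2)+o(1)$, and it follows from Lemma 3.

For the lower bound, choose sums $S_\pm$ of deficit at most $\epsilon^2$ at $\lambda\pm\epsilon$. Let $\epsilon\to0$ with the space fixed. Their deficits at $\lambda$ tend to zero. Since $t$ is a subgradient of $L$ at $\lambda$, for small $\epsilon$ we also have

$$\partial_\lambda\ell_\lambda(S_-)\le t+1,\qquad\partial_\lambda\ell_\lambda(S_+)\ge t-1.$$

Replace the summands of $S_-$ by those of $S_+$ one at a time. Each replacement changes this derivative by at most two. Each intermediate sum has deficit at most the total of the two deficits. We thus obtain a sum $S$ with deficit $o(1)$ and $\partial_\lambda\ell_\lambda(S)=t+O(1)$. By (3), $\mathbb ES^2\sim\sigma^2$ and $\inf_u(\ell_u(S)-ut)=-L^*(t)+o(1)$. Lemma 2 finishes the proof. ■

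### A.2 Truncation

From here on, constants may depend on the law of $X_1$. Fix $b$ with $n\bar F(b)\to0$, and put $R_k=d(X_k,o)$. Let $\tilde X_k=X_k$ if $R_k\le b$. Otherwise, sample $\tilde X_k$ independently from the law of $X_1$ given $R\le b$. The vector $\tilde X$ has independent coordinates with this conditional law, and it is independent of the variables

$$\xi_k=(R_k+b)\mathbf 1\{R_k>b\},\qquad Z=\sum_k\xi_k.$$

Lipschitz functions on a subset extend to the whole space, so truncation changes $s_1^2$ by $O(\mathbb E[R^2;R>b])$. Section 2 applies to $\tilde X$ after dividing distances by $2b$.

For Lipschitz $f$ we have $|f(X)-f(\tilde X)|\le Z$. With $g=f(\tilde X)-\mathbb Ef(\tilde X)$, this gives

$$\mathbb P(f-\mathbb Ef\ge t)\le\mathbb P(g+Z+\mathbb EZ\ge t). \tag{13}$$

Conversely, extend a centered Lipschitz $g$ on the truncated product by $f(x)=\inf_y\,(g(y)+\sum_kd(x_k,y_k))$. If no $R_k$ exceeds $b$, then $f(X)=g(\tilde X)$. If only $R_k$ exceeds $b$, then $f(X)\ge g(\tilde X)+R_k-3b$. Therefore, with $R$ independent of $g$,

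$$\mathbb P(f-\mathbb Ef\ge t)\ge(1-o(1))\big[\mathbb P(g\ge t+\mathbb EZ)+n\,\mathbb P(g+R\ge t+3b+\mathbb EZ,\ R>b)\big]. \tag{14}$$

Both operations preserve additivity and identical summands.

### A.3 Proof of Theorem 9 (i)–(iii)

**Proof** Take $b=(\log n)^{2/\alpha}$ and $y_0=a^{(1-\alpha)/2}$. Then $\mathbb EZ$ and the change in $\sigma$ are smaller than every power of $1/n$. In this proof, $\sigma$ and $L$ refer to $\tilde X$.

*The large coordinates.* Uniformly in $y\ge y_0/2$,

$$\mathbb P(Z>y)\le(1+o(1))\,nc_0e^{-y^\alpha}. \tag{15}$$

To see this, choose $\eta>0$ with $(1+\eta)2^{\alpha-1}<1$ and put $\theta=(1+\eta)y^{\alpha-1}$. We have $\theta\min(\xi_k,y/2)\le(1+\eta)2^{\alpha-1}R_k^\alpha+\theta b$, and so

$$\mathbb E\exp\Big(\theta\sum_k\min(\xi_k,y/2)\Big)=1+o(1).$$

Thus $\mathbb P(Z>y,\max_k\xi_k\le y/2)\le2e^{-(1+\eta)y^\alpha}$. The remaining probability is at most $n\mathbb E\bar F(y-V-b)$, where $V=\min(Z-\xi_1,y/2)$. Now (15) follows from $(y-V)^\alpha\ge y^\alpha-\theta V$.

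Define

$$h(u)=-(t-u)^\alpha,\qquad B(g)=nc_0\int_{-\infty}^{t-y_0}\mathbb P(g\ge u)\,h'(u)e^{h(u)}\,du,\qquad A^*=\frac{\sigma e^{-L^*(t)}}{\sqrt{2\pi}\,t}.$$

The function $h$ is convex, and $h'\le1$ on the range of integration. By (15), the upper bound (13) and the lower bound (14) become, respectively,

$$\mathbb P(g\ge t-y_0)+(1+o(1))B(g)\qquad\text{and}\qquad(1-o(1))\big[\mathbb P(g\ge t+1)+B(g)\big]. \tag{16}$$

If $t=O(a)$, then $y_0t/\sigma^2\to0$. In that case Corollary 7 shows that each of the two probabilities in (16) has supremum $\sim A^*$, whether taken over all $g$ or over sums. Passing to subsequences, assume $t/a\to x\in[0,\infty]$.

*Case $x<x_\alpha$.* By (4) and the definition of $x_\alpha$, for $0\le v\le t$,

$$L^*(t)-L^*(t-v)\le(1+o(1))\frac{tv-v^2/2}{\sigma^2}\le(1-c)v^\alpha. \tag{17}$$

The final bound persists for $v>t$. So (2) gives $B(g)=o(A^*)$, and $\beta\sim\beta^{\rm sum}\sim A^*$.

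*Case $x\ge x_\alpha$: preliminary reductions.* Put $\omega=\sigma t^{\alpha-1}$.

Suppose first that $x=\infty$. Let $\bar\omega=\omega+\log n$ and $u_*=4\bar\omega\sigma=o(t)$. We have $h(u)\le h(0)+\omega u/\sigma$ on $[0,t]$. Using (2) with $\lambda=2\bar\omega/\sigma$,

$$e^{h(u)}\mathbb P(g\ge u)\le e^{h(0)-\bar\omega u/(4\sigma)},\qquad u_*\le u\le t.$$

So both $\mathbb P(g\ge t-y_0)$ and the part of $B(g)$ above $u_*$ are $o(e^{h(0)})$.

If moreover $\omega\le\log^9n$, then $h(u)=h(0)+h'(0)u+o(1)$ for $|u|\le u_*$. The same Chernoff bound, applied to $\pm g$, then gives

$$B(g)\sim nc_0e^{h(0)}\mathbb Ee^{h'(0)g}$$

uniformly in $g$. By (2), sums approach the supremum of this expression, which settles this subcase. We may therefore assume $\omega>\log^9n$. This is automatic when $x$ is finite, since then $\omega^2\asymp a^\alpha$.

For finite $x\ge x_\alpha$, the function $-(x-u)^\alpha-u^2/2$ attains its maximum over $[0,x]$ at an interior point. Its second derivative is strictly increasing. So this interior maximizer is unique and has negative second derivative. The endpoint $u=x$ is also a maximizer exactly when $x=x_\alpha$.

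Let $u_0$ be the corresponding local maximizer of $h(u)-u^2/(2\sigma^2)$. When $x=\infty$, take the local maximizer $u_0\sim\alpha\omega\sigma$. In both cases $u_0=\sigma^2h'(u_0)\asymp\omega\sigma$. For small fixed $\epsilon>0$, we have $\sigma^2h''\le1-c$ on

$$W=[(1-\epsilon)u_0,(1+\epsilon)u_0].$$

Let $B_W(g)$ be the part of $B(g)$ over $W$. Put $J=\max_W(h-L^*)$ and $B^*=\sup_SB_W(S)$, the supremum being over sums.

By (4), $h-L^*\le J-c\omega^2$ on $[0,(1-\epsilon)t]\setminus W$ when $x$ is finite, and on $[0,u_*]\setminus W$ when $x=\infty$. These parts of $B(g)$, and the part over $u\le0$, are therefore $o(e^J)$. If $x_\alpha<x<\infty$, the same holds for the part over $[(1-\epsilon)t,t-y_0]$, and $A^*=o(e^J)$. If $x=x_\alpha$, that part is $o(A^*)$, because (17) still holds for $v\le\epsilon t$.

Finally, apply Corollary 7 at a point $u$ attaining $J$, or at $u+1$ if $u$ is within one of the left end of $W$. Integrating over the preceding unit interval gives $B^*\ge c\,n(\omega/\sigma)\omega^{-1}e^J\ge e^J$. So all discarded terms are negligible.

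*Case $x\ge x_\alpha$: the main term.* Apply Theorem 5 with $K=\log^2n$ and $\lambda=h'(u)$, where $u\in W$. Any subgradient $u'$ of $L$ at $\lambda$ equals $(1+o(1))\sigma^2h'(u)$, and hence lies in $W$. By convexity of $h$,

$$h(u)-\lambda u+L(\lambda)=h(u)+\lambda(u'-u)-L^*(u')\le J. \tag{18}$$

By (7) and (18), the points with $|u-t_g(h'(u))|>\sigma\log n$ contribute $o(e^J)$ to $B_W(g)$. The function $u-t_g(h'(u))$ increases at a rate bounded below on $W$, since $\sigma^2h''\le1-c$. So the remaining points form an interval of length $O(\sigma\log n)$.

If this interval is nonempty, pick $u_1$ in it. Let $S_2$ be the sum given by (8) for $\lambda_2=h'(u_1)$. On the interval, (18) gives $h(u)-\lambda_2u+L(\lambda_2)\le J+O(\log^2n)$. The error term of (8) is therefore negligible, and

$$B_W(g)\le(1+o(1))B_W(S_2)+o(e^J). \tag{19}$$

With (16), this proves (i) for $x>x_\alpha$. For $x=x_\alpha$ it gives

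$$\beta(t)\le(1+o(1))(A^*+B^*),\qquad\beta^{\rm sum}(t)\ge(1-o(1))\max(A^*,B^*),$$

which proves (ii).

*The critical point for $\alpha<2/3$.* Let $x=x_\alpha$ and let $\lambda_1$ attain $L^*(t)$. By (8), there is a sum $S_1$ with

$$\mathbb P(g\ge t-y_0)\le(1+o(1))\mathbb P(S_1\ge t-y_0)+o(A^*).$$

If the main term can be deleted here or in (19), we are done. Otherwise both sums satisfy (9). We have $\lambda_1\asymp\lambda_2\asymp n^{-\gamma}$, where

$$\gamma=\frac{1-\alpha}{2-\alpha}>\frac14 .$$

Comparing both sums with $S_g$ through (3) and (9) gives

$$\lambda_1^3\,|\mathbb ES_1^3-\mathbb ES_2^3|\le(\log n)^C(\lambda_1^2\sigma+\lambda_1^4\sigma^2)=o(1).$$

Consequently $\ell_\lambda(S_1)-\ell_\lambda(S_2)=\frac{\lambda^2}2(\mathbb ES_1^2-\mathbb ES_2^2)+o(1)$ for $0\le\lambda\le2\lambda_1$. By Lemma 2, the sum with the larger variance has the larger tail, up to a factor $1+o(1)$, both on $W$ and near $t$. Lemma 2 also shows that its tails at $t-y_0$ and $t+1$ are equivalent. Using this one sum in the lower bound of (16) proves (iii). ■

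### A.4 Proof of Theorem 9 (iv)

**Proof** Now $\gamma<1/4$. The space will be a product of stars with the sum metric. A star has a center of mass zero, leaves at prescribed distances from it, and the path metric.

On a finite star, the 1-Lipschitz functions vanishing at the center form a box. Its vertices take the values $\pm(\text{length})$ at each leaf. Functions are always centered before $\ell_\lambda$ is applied. The deficit is concave, so lower bounds on a total of deficits need only be checked at vertices.

*The heavy-tailed factor.* Let $\mathcal H$ have one distinguished leaf of length $A$ and mass $2/3$. Its other leaves have lengths $1,2,\dots$, and those of length at least $k$ have total mass $\frac13e^{1-k^\alpha}$. Let $\psi$ equal $-A$ at the distinguished leaf and the length at every other leaf.

Take $A$ large and fixed. Then $\mathbb E\psi<-1$, and every vertex $\psi'$ with value $-A$ at the distinguished leaf has third central moment at least one. This holds uniformly over large truncation levels. For $\lambda\asymp n^{-\gamma}$ and truncation at $b$, it follows that $\ell_\lambda(-\psi')\le\ell_\lambda(\psi')$ and $\mathbb Ee^{\lambda\psi'}\le\mathbb Ee^{\lambda\psi}\le1$. Since $\sinh y\ge y$ for $y\ge 0$,

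$$\log\mathbb Ee^{\lambda\psi}-\log\mathbb Ee^{\lambda\psi'}\ge\mathbb E(e^{\lambda\psi}-e^{\lambda\psi'})\ge\lambda\mathbb E(\psi-\psi').$$

So the same function $\psi$ is optimal for all these $\lambda$.

*A factor whose optimizer switches.* Let $\mathcal T(r,\varepsilon)$ have leaves of lengths $2,\,1+2r,\,\varepsilon$ and masses $\frac14,\frac12,\frac14$. Put $\psi^\pm=(2,-1-2r,\pm\varepsilon)$.

At $r=\varepsilon=0$, these functions have mean zero, variance $3/2$ and third moment $3/2$. Vertices with equal signs on the first two leaves have variance $1/2$. So for small $r,\varepsilon,\lambda$, every vertex other than $\psi^\pm$ has deficit at least $c\lambda^3$.

The derivative of $\ell_\lambda$ in the value $u$ at the third leaf is $\frac\lambda4(e^{\lambda u}/\mathbb Ee^{\lambda\psi_u}-1)$, where $\psi_u=(2,-1-2r,u)$. Integrating over $[-\varepsilon,\varepsilon]$ gives

$$\ell_\lambda(\psi^+)-\ell_\lambda(\psi^-)=\frac{\varepsilon\lambda^2}2\Big(r-\frac34\lambda+O(\varepsilon+\lambda^2+\lambda r)\Big). \tag{20}$$

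*The space.* For a rapidly increasing sequence $n_j$, let $\mathcal T_j$ be $\mathcal T(r_j,\varepsilon_j)$ with distances multiplied by $2^{-j}$, where

$$r_j=\tfrac34\,2^{-j}\theta n_j^{-\gamma},\qquad\varepsilon_j=n_j^{2\gamma-3/4}.$$

Let $\mathcal X=\mathcal H\times\prod_j\mathcal T_j$ with the product law. The $\mathcal T_j$ have summable diameters, so $\bar F(y)\sim c_0e^{-y^\alpha}$. We truncate only the $\mathcal H$ coordinate. The retained set lies between balls of radii $b-O(1)$ and $b$, which changes none of the estimates in A.2 and A.3.

At $t\sim x_\alpha a$ we have $t/\sigma^2\sim\theta_1n^{-\gamma}$ and $u_0/\sigma^2\sim\theta_2n^{-\gamma}$, where $\theta_2<\theta_1$ depend continuously on $s_1$. Choose $\theta$ strictly between their values for the space with all $r_j=\varepsilon_j=0$. If $n_1$ is large, then $\theta_2<\theta<\theta_1$ for $\mathcal X$ as well. Take $W$ narrow enough that $(1+2\epsilon)\theta_2<\theta$.

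By the argument for (2), the supremum of $\ell_\lambda$ is additive over the factors of $\mathcal X$. The same argument shows that the deficit of a function on $\mathcal X$ is at least the deficit of its conditional expectation given one factor.

Let $n=n_j$ and $\lambda\asymp n^{-\gamma}$. By (20), $\psi^+$ is optimal on $\mathcal T_i$ for $i<j$, and $\psi^-$ is optimal for $i>j$. On $\mathcal T_j$, the function $\psi^-$ is optimal near $\lambda_1$. The function $\psi^+$ is optimal near the set $\Lambda$ of parameters attaining $L^*(u)$ for $u\in W$. Let $S_1$ and $S_2$ be the two resulting sums. By Lemma 2 and Corollary 7,

$$\mathbb P(S_1\ge t)\sim A^*,\qquad B_W(S_2)\sim B^*.$$

*One function serves both mechanisms.* The two sums differ only through the short leaf of $\mathcal T_j$. Hence

$$0\le\lambda_1\mathbb E\max(S_1,S_2)\le C\lambda_1\varepsilon_j\sqrt n=O(n^{\gamma-1/4})\to0.$$

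By Lemma 2, a shift of size $o(1/\lambda_1)$ does not affect their tail asymptotics. Applying (16) to the centered version of $\max(S_1,S_2)$ gives $\beta(t)\ge(1-o(1))(A^*+B^*)$.

*No sum does.* Let $S$ be any sum and $\lambda\in\Lambda$. Checking the vertices of $\mathcal T_j$ with (20) shows that the deficits of $S$ at $\lambda_1$ and $\lambda$ add up to at least

$$c\,8^{-j}n\varepsilon_j\lambda_1^3\ge c'\,8^{-j}n^{1/4-\gamma}\ge2\log^2n.$$

So $S$ has deficit at least $\log^2n$ either at $\lambda_1$ or throughout $\Lambda$. By the Chernoff bound, either $\mathbb P(S\ge t-y_0)=o(A^*)$ or $B_W(S)=o(B^*)$. Thus $\beta^{\rm sum}(t)\le(1+o(1))\max(A^*,B^*)$.

Finally, keep $W$ fixed and vary $t/a$ near $x_\alpha$. Both $A^*$ and $B^*$ are continuous in $t$. By A.3, $B^*/A^*$ tends to zero just below $x_\alpha$ and to infinity just above it. So we can choose $t\sim x_\alpha a$ with $A^*=B^*$. Together with (ii), this shows that the ratio tends to two along $n_j$. ■

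### A.5 Proof of Theorem 11

**Proof** Take $b=n^\nu$ with $1/p<\nu<1/2$. By Karamata's theorem, $n\bar F(b)\le n^{-c}$ and $\mathbb EZ\le b$, and truncation changes $\sigma$ by a factor $1+O(n^{-c})$.

For $y\ge\sqrt n$, splitting according to $\max_k\xi_k$ gives

$$\mathbb P(Z\ge y)\le n\mathbb P(\xi_1>(1-\epsilon)y)+n\mathbb P(\xi_1>\epsilon y)\,\mathbb P(Z\ge\epsilon y)+(e\,\mathbb EZ/y)^{1/\epsilon}.$$

The last term is the Chernoff bound for summands in $[0,\epsilon y]$. Since $\mathbb EZ/y\le y^{2\nu-1}$, the last two terms are $o(n\bar F(y))$ for small fixed $\epsilon$. Letting $\epsilon\to0$ gives $\mathbb P(Z\ge y)\le(1+o(1))n\bar F(y)$.

By Lemma 3, $\mathbb P(g\ge u)\le(1+o(1))\bar\Phi(u/\sigma)$ for $\sigma\ll u\le2\sigma\log n$. Shifts of size $O(b)$ do not affect this estimate. By (2) with $\lambda=\sqrt{\log n}/\sigma$, there is $C_1$ such that $\mathbb P(g\ge u)=o(\bar F(u))$ for $u\ge C_1\sigma\sqrt{\log n}$.

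With $t'=t-\mathbb EZ$, the right side of (13) is at most

$$\mathbb P(g\ge t')+\mathbb P(Z\ge(1-\epsilon)t')+\mathbb P(g\ge\epsilon t')\,\mathbb P(Z\ge\epsilon t')+n^{-c}\,\mathbb P(g\ge(1-\epsil%
on)t').$$

The third term is $o(n\bar F(t))$ by Chebyshev's inequality. If $t\le2C_1\sigma\sqrt{\log n}$, the fourth is $o(\bar\Phi(t/\sigma))$ for small $\epsilon$. Otherwise the first and fourth are both $o(n\bar F(t))$. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, use (14) with a sum $g$ of identical summands whose variance is within one of the largest possible. By Lemma 2, the first term is $\sim\bar\Phi(t/\sigma)$ for $t\le\sigma\log n$. Beyond that range, $\bar\Phi(t/\sigma)=o(n\bar F(t))$. By Chebyshev's inequality and regular variation, the second term is at least $(1-o(1))n\bar F(t)$. ■

## Appendix B. Proof of Corollary 13

**Proof** The function $f(x)=\sup_{g\in\mathcal G}\sum_k(g(x_k)-\mathbb Eg(X_k))$ is finite and Lipschitz. Symmetrization gives $\mathbb Ef\le2n\mathcal R(\mathcal G)$, so the probability is at most $\beta(t)$. A class with one element has $\mathcal R(\mathcal G)=0$. The last assertion of Theorem 11 therefore gives the matching lower bound. ■
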